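# Optimal Filters, Slow Descent: Sharp Memory Lower Bounds for Minimum-MSE Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Filter-based optimizers such as SGDF are designed to minimize the mean square error (MSE) of a gradient estimate. We study the limit of this principle, in which the minimization is exact and the weights are unconstrained. Consider $L$-smooth convex problems with noise variance at most $\sigma^2$, iterates within root-mean-square distance $D$ of a minimizer, and deterministic step sizes at most $1/L$. For a filter that stores $k\le T$ gradients under a deterministic eviction rule, the best worst-case error after $T$ steps is

$$\Theta\left(\frac{LD^2}{T}+\min\left\{LD^2,\ \frac{\sigma D}{\sqrt k},\ \Big(\frac{L\sigma^2D^4}{T}\Big)^{1/3}\right\}\right).$$

For fixed $L,\sigma,D$, storing $T^{2/3}$ gradients therefore gives the same rate as storing one. Matching the $T^{-1/2}$ rate of unfiltered SGD requires $k=\Omega(T)$. Momentum whose two coefficients are MSE-optimal at every step has rate $\Theta(T^{-1/3})$. The lower bounds hold on quadratics with Gaussian noise, cover nonlinear filters, and survive iterate averaging. They concern ideal filters rather than the SGDF update itself, whose weights are constrained to sum to one.

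## 1. Introduction

A stochastic optimizer has to turn noisy gradients into a useful direction. One natural approach is to estimate the true gradient as accurately as possible and descend along the estimate.

Yao et al. [1, 2] develop this approach through signal processing. They analyze the recursion $m_t=\beta m_{t-1}+\mu g_t$ and argue that fixed coefficients balance bias and variance poorly. They then propose SGDF, which combines a moving average with the current gradient through a gain modeled on the Wiener filter. For SGDF they state $O(\sqrt T)$ convex regret and an $O(\log T/\sqrt T)$ non-convex rate.

Measured by MSE, this design leaves room for improvement. Its variances are estimated, its weights must sum to one, and it combines only two vectors. We ask what is gained by removing these restrictions. Our filters know the law of the problem, may store many gradients, and minimize the MSE exactly along their own trajectory.

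Unless its buffer holds a constant fraction of the whole run, such a filter has a worse convex rate than no filter at all. For step sizes at most $1/L$ and mean-square bounded iterates, our contributions are as follows:

- We determine the convex rate for every buffer size, up to absolute constants (Theorems 3.5 and 4.1). The cost of accuracy $\varepsilon$ stays at order $\varepsilon^{-3}$ until the buffer size reaches order $\varepsilon^{-2}$, and then drops to order $\varepsilon^{-2}$.
- We show that the MSE-optimal time-varying choice of $(\beta,\mu)$ has rate $\Theta(T^{-1/3})$, although this recursion can retain information for arbitrarily long.
- We prove these results for linear filters, element-wise nonlinear filters, conditional expectations, and weights chosen after seeing the true gradient.

We also give regret lower bounds without a smoothness restriction. They assume gradients of root mean square at most $G$ and steps at most $D/G$. With the schedule $\alpha/\sqrt t$ of [1] and fixed $\beta_1$, the ideal fusion of SGDF's two inputs has regret $\Omega(T^{5/6})$ (Theorem 4.3).

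## 2. Related Works

**Filter Methods.** Besides SGDF, gradient filtering underlies Kalman gradient descent [3] and the variational framework of Casgrain [4]. Balles and Hennig [5] derive the MSE-optimal shrinkage of a single gradient. They prove an $O(1/t)$ rate for an idealized version on strongly convex problems, using the step $1/L$. We know of no earlier rate lower bound for exact minimum-MSE gradient filters in terms of their memory.

**Greedy Tuning.** Schaul et al. [6] choose learning rates to minimize the next expected loss. The closest precedent for our example is due to Wu et al. [7]. They derive the greedy learning rate and momentum on noisy quadratics, and show numerically that these make poor progress in flat directions. Our instance uses their picture of a flat direction beside a steep, noisy one. We study a different criterion, gradient MSE, and prove matching rates.

**Lower Bounds for Momentum and Memory.** Kidambi et al. [8] exhibit problems on which standard momentum does not improve on SGD. Sahu et al. [9] study its suboptimality on nonstationary problems. Kuruzov et al. [10] give memory-dependent lower bounds for exact subspace search.

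**Borrowed Techniques.** We spread noise over many coordinates so that data-dependent weights gain nothing. Shen and Li [11] use this device for iterate averaging. Our upper bounds use the standard orthogonality arguments of subspace search [12] and innovations [13].

## 3. The Cost of Optimal Gradient Estimation

### 3.1 Ideal Filters

For random vectors, write $\langle x,y\rangle=\mathbb E[x\cdot y]$ and $\|x\|^2=\langle x,x\rangle$. The Euclidean norm is $|x|$.

An *instance* consists of a possibly random differentiable convex function $f$ on $\mathbb R^d$, a minimizer $\theta^*$, an initial point $\theta_1$, and noise vectors $\zeta_t$. The iteration is

$$\nabla_t=\nabla f(\theta_t),\qquad g_t=\nabla_t+\zeta_t,\qquad \theta_{t+1}=\theta_t-\alpha_t\widehat g_t,$$

with deterministic $\alpha_t\ge0$. Put

$$\delta_t=\mathbb E[f(\theta_t)-f(\theta^*)],\qquad P_t=\|\nabla_t\|^2,\qquad A=\sum_{t=1}^T\alpha_t.$$

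**Assumption 3.1.**

- **A1.** $\|\theta_t-\theta^*\|\le D$ for $t\le T+1$.
- **A2.** $\|\zeta_t\|\le\sigma$ and $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$, where $\mathcal F_{t-1}$ is generated by $f,\theta^*,\theta_1,\zeta_1,\dots,\zeta_{t-1}$.
- **A3.** $f$ is $L$-smooth.

A1 is the mean-square form of the bounded-iterate assumption in [1]. We verify it for every hard instance.

**Definition 3.2 (Designs).** A design specifies the list $V_t$ of inputs to the filter. We take $V_1=(g_1)$ and consider three designs.

- **Buffer of size $k$:** $V_t=(g_s)_{s\in S_t}$. The sets $S_t$ are deterministic, with $t\in S_t\subseteq S_{t-1}\cup\{t\}$ and $|S_t|\le k$. A sliding window is one example.
- **Momentum:** $V_t=(\widehat g_{t-1},g_t)$.
- **Fusion:** $V_t=(m_{t-1},g_t)$, where $m_0=0$, $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $0<\beta_1<1$. These inputs are linearly equivalent to the two vectors that SGDF combines.

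**Definition 3.3 (Ideal filter).** The estimate $\widehat g_t$ minimizes $\|h-\nabla_t\|^2$ over $h\in\mathcal H_t$. Here $\mathcal H_t$ is one of four classes of square-integrable vectors.

- **Linear:** combinations of the inputs with deterministic scalar weights. This gives the Wiener filter.
- **Element-wise:** each coordinate of $h$ is any measurable function of the same coordinate of the inputs.
- **Unrestricted:** $h$ is any measurable function of the inputs, so $\widehat g_t=\mathbb E[\nabla_t\mid V_t]$.
- **Pathwise:** combinations of the inputs with arbitrary random scalar weights. Then $\widehat g_t$ is the Euclidean projection of $\nabla_t$ onto the span of the inputs.

For example, the linear momentum filter is $\widehat g_t=\beta_t\widehat g_{t-1}+\mu_tg_t$ with the MSE-optimal pair $(\beta_t,\mu_t)$.

**Lemma 3.4.** *Under A2, every ideal filter satisfies*

$$\langle\nabla_t-\widehat g_t,h\rangle=0\quad(h\in\mathcal H_t),\qquad \|\widehat g_t\|^2\ge\frac{P_t^2}{P_t+\sigma^2}.\tag{1}$$

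*If A3 also holds and $\alpha_t\le1/L$, then*

$$\delta_{t+1}\le\delta_t-\tfrac12\alpha_t\|\widehat g_t\|^2.\tag{2}$$

The proof is in Appendix A.

### 3.2 The Lower Bound

For $L,\sigma,D>0$ and $T\ge1$, define

$$\mathcal E_k=\min\left\{LD^2,\ \frac{\sigma D}{\sqrt k},\ \Big(\frac{L\sigma^2D^4}{T}\Big)^{1/3}\right\}.$$

**Theorem 3.5.** *Fix a design, a filter class, and step sizes $0\le\alpha_t\le1/L$. Let $\mathcal E=\mathcal E_k$ for a buffer of size $k$, and $\mathcal E=\mathcal E_1$ for momentum. For fusion, let*

$$k=\frac2{1-\beta_1},\qquad \mathcal E=\min\left\{LD^2,\ \frac{\sigma D}{k^{3/4}},\ \Big(\frac{\sigma^2D^4}{kA}\Big)^{1/3}\right\}.$$

*There is a quadratic instance with i.i.d. Gaussian noise, satisfying A1–A3, on which*

$$\mathbb E[f(\bar\theta)-f(\theta^*)]\ge\mathcal E/100$$

*for every convex combination $\bar\theta$ of $\theta_1,\dots,\theta_{T+1}$, including combinations with random weights.*

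*For the linear and element-wise classes, $d=2$ suffices. For the other two classes, $d$ is sufficiently large.*

The proof is in Appendix B. For buffers and momentum, the two-dimensional instance does not depend on the step sizes or the eviction rule. The bound therefore holds even if these are tuned to the instance.

Here is the intuition. The quadratic has a flat direction with slope $\gamma$, and the noise lies in directions of curvature $L$. A new gradient receives weight about $\gamma^2/\sigma^2$. If it could be reused at that weight for $k$ steps, memory would give a $k$-fold speed-up.

Feedback prevents this reuse. Stepping along a stored gradient makes the true gradient negatively correlated with the stored noise. This cancels the useful correlation after a total step size of about $1/L$. Each sample therefore moves the iterate by only about $\gamma^3/(L\sigma^2)$ in the flat direction, as long as $k\ll\sigma^2/\gamma^2$.

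The filter nevertheless estimates very well. On the hard instance, Lemma B.1 shows that the linear buffer filter has MSE $O(T^{-2/3})$ for fixed $L,\sigma,D$. The raw gradient has MSE $\sigma^2$.

## 4. Convex and Non-convex Convergence Analysis

### 4.1 Matching Upper Bounds

**Theorem 4.1.** *Suppose A1–A3 hold, and fix any filter class.*

*(a) For every design and all steps $\alpha_t\le1/L$ with $A>0$,*

$$\delta_{T+1}\le\max\left\{\frac{8D^2}{A},\ 2\Big(\frac{\sigma^2D^4}{A}\Big)^{1/3}\right\}.$$

*(b) Let $\alpha_t=1/L$ and $k\le T$. A buffer that keeps all gradients and is emptied every $k$ steps satisfies*

$$\delta_{T+1}\le\frac{LD^2}{2T}+\frac{2\sigma D}{\sqrt k}.$$

*With $k=1$, this inequality holds for every design.*

**Corollary 4.2 (Sharp rates).** *Fix a filter class. Take the supremum of $\delta_{T+1}$ over instances of any dimension satisfying A1–A3. Then take the infimum over steps $\alpha_t\le1/L$ and eviction rules. The result is*

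- *$\Theta(LD^2/T+\mathcal E_k)$ for a buffer of size $k\le T$;*
- *$\Theta(LD^2/T+\mathcal E_1)$ for momentum.*

*The constants are absolute.*

For comparison, averaged SGD with a tuned step at most $1/L$ has error $O(LD^2/T+\sigma D/\sqrt T)$ [14]. With $L,\sigma,D$ fixed, the rates are:

| Method | Worst-case error |
|---|---|
| Unfiltered averaged SGD | $O(T^{-1/2})$ |
| Ideal momentum | $\Theta(T^{-1/3})$ |
| Ideal fusion, fixed $\beta_1$ | $\Theta(T^{-1/3})$ |
| Ideal buffer, $1\le k\le T^{2/3}$ | $\Theta(T^{-1/3})$ |
| Ideal buffer, $T^{2/3}\le k\le T$ | $\Theta(k^{-1/2})$ |

In terms of a target error $\varepsilon<LD^2/100$, memory has a threshold.

- If $k<(\sigma D/(100\varepsilon))^2$, Theorem 3.5 forces $T\ge L\sigma^2D^4/(100\varepsilon)^3$.
- If $k\ge(4\sigma D/\varepsilon)^2$, Theorem 4.1(b) shows that $O(LD^2/\varepsilon+\sigma^2D^2/\varepsilon^2)$ steps suffice.

For small $\varepsilon$, the buffer thus improves the order of the cost only once it can hold a constant fraction of the samples that SGD needs to finish.

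### 4.2 Regret and Stationarity

The convex criterion in [1] is regret. For the losses $f_t(\theta)=f(\theta)+\zeta_t\cdot\theta$, the expected regret against $\theta^*$ is $R(T)=\sum_{t\le T}\delta_t$. If A1 holds and $\|g_t\|\le G$, the standard analysis of SGD gives $R(T)=O(GD\sqrt T)$ [15].

**Theorem 4.3.** *Fix a filter class and steps $0\le\alpha_t\le D/G$. In each case below, there is a convex quadratic instance satisfying A1, A2 with $\sigma=G/2$, and $\|g_t\|\le G$, on which the stated bound holds.*

*(a) For a buffer of size $k$, or momentum with $k=1$,*

$$R(T)\ge\frac{GD}{200}\min\{T/\sqrt k,\ T^{2/3}\}.$$

*(b) If the step size is constant, $T^{2/3}$ in (a) can be replaced by $T^{3/4}$.*

*(c) For fusion with $\alpha_t=\alpha/\sqrt t$,*

$$R(T)\ge\frac{GD}{200}\Big(\frac{1-\beta_1}2\Big)^{3/4}T^{5/6}.$$

The results of this section are proved in Appendices C and D.

The non-convex criterion of [1] does not detect this slowdown. Lemma 3.4 does not use convexity. With $\alpha_t=1/L$, it gives some $t\le T$ with $P_t^2/(P_t+\sigma^2)\le2L\delta_1/T$. Every ideal filter therefore satisfies

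$$\min_{t\le T}P_t\le\frac{2L\delta_1}{T}+\sigma\sqrt{\frac{2L\delta_1}{T}}.$$

## 5. Limitations and Future Work

Ideal filters use the law of the instance, so they serve as benchmarks for a design principle. Our lower bounds do not cover random step sizes, data-dependent eviction, or additional inputs such as $\theta_t$. For intermediate $k$, the matching upper bound uses a periodically emptied buffer. We do not know whether a sliding window attains it. We also do not claim that the regret exponents are sharp.

SGDF requires its weights to sum to one, and the momentum family in [1] requires $\mu\ge1-\beta$. Our filters drop these constraints, so our results neither use nor refute the convergence theorems of [1]. Dropping them is essential, since a one-gradient filter with weight one is SGD. The rates of MSE-optimal filters under these constraints remain a natural question.

## 6. Conclusion

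We determined the smooth convex rates of exact minimum-MSE buffer and momentum filters, for steps at most $1/L$ and mean-square bounded iterates. Optimal momentum converges at rate $T^{-1/3}$, and a buffer needs linear memory to match SGD. Within these designs, driving the gradient MSE to its minimum can make optimization polynomially slower.

## Appendix A. Projection Identities (Lemma 3.4)

Each $\mathcal H_t$ is a closed linear subspace of $L^2$ containing the inputs. Hence $\widehat g_t=\Pi_t\nabla_t$, where $\Pi_t$ is the orthogonal projection onto $\mathcal H_t$. This is the first part of (1). In all four classes, $\widehat g_t$ is $\mathcal F_t$-measurable.

Since $g_t\in\mathcal H_t$ and $\langle\nabla_t,\zeta_t\rangle=0$,

$$\langle\widehat g_t,g_t\rangle=P_t,\qquad\|g_t\|^2\le P_t+\sigma^2.$$

Cauchy–Schwarz gives the second part of (1). Finally, smoothness and $\langle\nabla_t,\widehat g_t\rangle=\|\widehat g_t\|^2$ give

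$$\delta_{t+1}\le\delta_t-\alpha_t(1-L\alpha_t/2)\|\widehat g_t\|^2,$$

which implies (2). ∎

## Appendix B. Lower Bound Analysis (Theorem 3.5)

Sections B.1–B.4 treat the linear class. Section B.5 transfers the result to the other classes.

### B.1 The Instance

Set $\gamma=\mathcal E/(12D)$, $\lambda=\gamma/D$ and $\kappa=L/\lambda$. Let $e$ be a unit vector and $\xi$ a scalar with $\mathbb E\xi^2=1$. Both may be random. Define

$$H=\lambda ee^\top+L(I-ee^\top),\qquad f(\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),$$

with $\theta_1=0$ and $\theta^*=-D\xi e$.

Since $\mathcal E\le LD^2$, we have $\kappa\ge12$, and A3 holds. For any filter class and any noise satisfying A2, inequality (2) gives

$$\tfrac\lambda2\|\theta_t-\theta^*\|^2\le\delta_t\le\delta_1=\tfrac\lambda2D^2.\tag{3}$$

Thus A1 holds as well.

For the linear analysis, take noise that is centered given $e,\xi$ and the past, with $e\cdot\zeta_t=0$ and $\|\zeta_t\|=\sigma$. Put $a_t=L\alpha_t\in[0,1]$ and $\eta=\gamma^2/\sigma^2$. The definition of $\mathcal E$ gives

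$$\begin{aligned}
&\eta k\le\tfrac1{144},&&\eta T\le\tfrac{\kappa}{1728}&&\text{(buffer, or momentum with }k=1),\\
&\eta k^{3/2}\le\tfrac1{144},&&\eta k\sum_{t\le T}a_t\le\tfrac{\kappa}{1728}&&\text{(fusion)}.
\end{aligned}\tag{4}$$

Dividing $f$ and the noise by $\gamma$, and multiplying the steps by $\gamma$, leaves $\theta_t,a_t,\kappa,\eta$ unchanged. **We therefore assume $\gamma=1$, so $\eta=\sigma^{-2}$.**

By induction, there are deterministic numbers $\gamma_t,u_t$ with

$$e\cdot\nabla_t=e\cdot g_t=\gamma_t\xi,\qquad e\cdot\widehat g_t=u_t\xi.$$

Here $\gamma_1=P_1=1$, and (3) gives $|\gamma_t|\le1$. The gradient evolves by

$$\nabla_{t+1}=\nabla_t-\alpha_tH\widehat g_t=\nabla_t-a_t\widehat g_t+a_t(1-\kappa^{-1})u_t\xi e.\tag{5}$$

In particular, $\gamma_{t+1}=\gamma_t-a_tu_t/\kappa$.

Take squared norms in (5). Using $\langle\nabla_t,\widehat g_t\rangle=\|\widehat g_t\|^2$, $\|\alpha_tH\widehat g_t\|\le a_t\|\widehat g_t\|$ and $a_t^2\le a_t$, we obtain

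$$P_{t+1}\le P_t-a_t\|\widehat g_t\|^2+2a_t|u_t|.\tag{6}$$

Let $X_n=\sum_{t\le n}a_t|u_t|$. It suffices to prove

$$X_T\le\kappa/2.\tag{7}$$

Indeed, (7) gives $\gamma_t\ge1/2$ for all $t\le T+1$. Every convex combination of the iterates then satisfies $|e\cdot(\bar\theta-\theta^*)|\ge D|\xi|/2$. Its expected error is at least

$$\lambda D^2/8=\mathcal E/96.\tag{8}$$

Each of the next three lemmas, together with (4) and $\kappa\ge12$, implies (7) for its design.

### B.2 Buffers

**Lemma B.1.** *For a buffer, $P_t\le33$ for $t\le T+1$, and $X_T\le1+72\eta T$.*

*Proof.* Put $c_{t,s}=\langle\nabla_t,g_s\rangle$ and $c_t=(c_{t,s})_{s\in S_t}$. Then $c_{t,t}=P_t$. For $s\in S_t$, (1) gives $\langle\widehat g_t,g_s\rangle=c_{t,s}$. Hence (5) yields

$$|c_{t+1,s}|\le(1-a_t)|c_{t,s}|+a_t|u_t|.\tag{9}$$

*The potential.* For $z\ge0$, let $\varphi(z)=\max\{8z-z^2/4,\ 0\}$. This function is $8$-Lipschitz, takes values in $[0,64]$, and vanishes for $z\ge32$. It also satisfies $\varphi'(z)\ge8-z/2$ almost everywhere. Integrating this last inequality gives

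$$\varphi((1-a)z)-\varphi(z)\le a(z^2/2-8z),\qquad0\le a\le1.\tag{10}$$

Set $S_{T+1}=\{T+1\}$ and define

$$W_t=P_t+\eta\sum_{s\in S_t}\varphi(|c_{t,s}|).$$

We prove by induction that $W_t\le33$ and $|c_{t,s}|\le33$ for $s\in S_t$. At $t=1$, we have $c_{1,1}=1$ and $W_1\le1+8\eta$. Suppose the claim holds through time $t$.

*The Wiener weights.* If $r<s$ both lie in $S_t$, then $r\in S_s$, because an evicted gradient never returns. Moreover,

$$\langle g_s,g_r\rangle=c_{s,r},\qquad\|g_s\|^2=\sigma^2+c_{s,s}.$$

The Gram matrix of the inputs is therefore $\sigma^2(I+\eta C)$, where $C$ is symmetric with entries bounded by $33$ in absolute value. The $\ell_1$ and $\ell_2$ operator norms of $\eta C$ are at most $33\eta k\le1/2$.

The Wiener weights are $w=\eta(I+\eta C)^{-1}c_t$. Since $u_t=\sum_sw_s\gamma_s$, we get

$$|u_t|\le|w|_1\le2\eta|c_t|_1\le1,\qquad\|\widehat g_t\|^2=w^\top c_t\ge\tfrac\eta2|c_t|_2^2.\tag{11}$$

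*The change in potential.* Evictions only remove nonnegative terms from $W$. The new gradient contributes $\eta\varphi(P_{t+1})$. Combining (6), (9), (10) and (11) gives

$$\begin{aligned}
W_{t+1}-W_t\le{}&-\tfrac\eta2a_t|c_t|_2^2+2a_t|u_t|\\
&+\eta a_t\big(\tfrac12|c_t|_2^2-8|c_t|_1\big)+8\eta k\,a_t|u_t|+\eta\varphi(P_{t+1}).
\end{aligned}$$

The quadratic terms cancel. Since $8\eta|c_t|_1\ge4|u_t|$ and $8\eta k\le1$,

$$W_{t+1}+a_t|u_t|\le W_t+\eta\varphi(P_{t+1}).\tag{12}$$

If $P_{t+1}\ge32$, then (12) gives $W_{t+1}\le W_t\le33$. Otherwise, the definition of $W$ gives $W_{t+1}\le32+64\eta k\le33$. In both cases $c_{t+1,t+1}=P_{t+1}\le33$. The other entries of $c_{t+1}$ are bounded by $33$ by (9) and (11). This closes the induction.

Summing (12) gives $X_T\le W_1+64\eta T\le1+72\eta T$. ∎

### B.3 Momentum

**Lemma B.2.** *For momentum, $X_n\le\frac12+418\eta n$ for all $n\le T$.*

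*Proof.* We use induction on $n$, starting from $X_0=0$. The bound for $X_{n-1}$ and (4) give $\gamma_t\in[1/2,1]$ for $t\le n$.

*The recursion.* Put $M_t=\|\widehat g_t\|^2$ and $v_t=M_t-u_t^2$. Thus $v_t$ is the mean square of the part of $\widehat g_t$ perpendicular to $e$.

Let $p_t=\rho_t\widehat g_{t-1}$ be the $L^2$ projection of $\nabla_t$ onto the line through $\widehat g_{t-1}$, with $p_1=0$. Put $Q_t=\|\nabla_t-p_t\|^2$. The vector $g_t-p_t$ is orthogonal to $\widehat g_{t-1}$. Its squared norm is $Q_t+\sigma^2$, and its inner product with $\nabla_t$ is $Q_t$. Consequently,

$$\widehat g_t=p_t+K_t(g_t-p_t),\qquad K_t=\frac{Q_t}{Q_t+\sigma^2},\qquad M_t=\|p_t\|^2+K_tQ_t.\tag{13}$$

By (5),

$$\rho_{t+1}=1-a_t\frac{v_t+u_t^2/\kappa}{M_t}\in\Big[1-a_t,\ 1-\frac{a_tv_t}{M_t}\Big].\tag{14}$$

For $t\le n$ we have $0<u_t\le1$, $\rho_{t+1}>0$ and $v_t>0$. Indeed, $u_1=K_1>0$, positivity of $u_t$ gives $\rho_{t+1}>0$, and

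$$u_t=(1-K_t)\rho_tu_{t-1}+K_t\gamma_t\qquad(t\ge2).$$

The fresh noise gives $v_t\ge K_t^2\sigma^2$. If $K_t=0$, then $v_t=\rho_t^2v_{t-1}>0$.

*The potential.* Define

$$\Phi_t=u_t+\frac{u_t^3}{v_t}=\frac{u_tM_t}{v_t}.$$

By (14),

$$a_tu_t\le\Phi_t-\rho_{t+1}\Phi_t.\tag{15}$$

At the first step, $\Phi_1=(1+\eta)K_1\le6K_1$. We claim that for $2\le t\le n$,

$$\Phi_t-\rho_t\Phi_{t-1}\le6K_t+137\eta.\tag{16}$$

Fix $t$ and abbreviate $K=K_t$ and $Q=Q_t$. Put

$$u=\rho_tu_{t-1},\qquad v=\rho_t^2v_{t-1},\qquad b=\gamma_t-u,\qquad r=u_t^2/v_t.$$

Then $\rho_t\Phi_{t-1}=u+u^3/v$. By (13),

$$u_t-u=Kb,\qquad v_t-v=KQ-Kb(u+u_t).$$

The function $u+u^3/v$ is convex on the positive quadrant, since its Hessian has positive diagonal and determinant $3u^4/v^4$. Its tangent plane at $(u_t,v_t)$ gives

$$\Phi_t-\rho_t\Phi_{t-1}\le K\left[\Big(1+3r+r^2\frac{u+u_t}{u_t}\Big)b-\frac{r^2Q}{u_t}\right].$$

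If $b\le0$, the right side is nonpositive. If $b>0$, then $b\le1$ and $u\le u_t\le1$, so the right side is at most

$$K\big[(1+r)(1+2r)b-r^2Q\big].\tag{17}$$

For $r\le1$, this is at most $6K$.

It remains to treat $b>0$ and $r>1$. Here $Q\ge b^2>0$. Also $K^2\sigma^2\le v_t<1$, so $K<1/2$ by (4).

The residual $\nabla_t-\widehat g_t$ is orthogonal to $\widehat g_t$. Its squared norm is $(1-K)Q$, and its inner product with $\xi e$ is $(1-K)b$. Bessel's inequality for the unit vector $\xi e$ gives

$$\frac{r}{1+r}+\frac{(1-K)b^2}{Q}\le1.$$

Hence $b^2\le2Q/(1+r)$, and

$$(1+r)(1+2r)b\le\sqrt{1+r}\,(1+2r)\sqrt{2Q}\le6r^{3/2}\sqrt Q.$$

If the bracket in (17) is negative, (16) holds. Otherwise, use $K\le\eta Q$ and put $z=rQ$. Then (17) is at most $\eta(6z^{3/2}-z^2)$. This is maximized at $\sqrt z=9/2$, where it is below $137\eta$. This proves (16).

*Summation.* Inequalities (15) and (16) give

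$$X_n\le6\sum_{t\le n}K_t+137\eta n.\tag{18}$$

We have $\sigma^2K_t^2\le K_tQ_t$, $M_n\le P_n$ and $1-\rho_{t+1}^2\le2a_t$. By (13) and then (6),

$$\sigma^2\sum_{t\le n}K_t^2\le M_n+\sum_{t<n}(1-\rho_{t+1}^2)M_t\le P_n+2\sum_{t<n}a_tM_t\le2+4X_n.$$

Cauchy–Schwarz and the arithmetic–geometric mean inequality now give

$$6\sum_{t\le n}K_t\le6\sqrt{\eta n(2+4X_n)}\le\frac{2+4X_n}{8}+72\eta n.$$

Substituting into (18) yields $X_n\le\frac12+418\eta n$. ∎

### B.4 Fusion

**Lemma B.3.** *For fusion, $X_T\le1+9\eta k\sum_{t\le T}a_t$.*

*Proof.* Write $\widehat g_t=\sum_{s\le t}w_sg_s$. The weights with $s<t$ are proportional to $\beta_1^{t-1-s}$. For any $n\ge1$,

$$\frac{(\sum_{j<n}\beta_1^j)^2}{\sum_{j<n}\beta_1^{2j}}\le\frac{1+\beta_1}{1-\beta_1}=k-1.$$

Including the free weight $w_t$ and applying Cauchy–Schwarz gives $|w|_1^2\le k|w|_2^2$.

We show by induction that $P_t\le B:=10\sqrt k$. This holds at $t=1$, and (4) gives $kB\le\sigma^2/4$. If it holds through time $t$, orthogonality of the noise vectors gives

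$$\|\widehat g_t\|\ge\sigma|w|_2-\sqrt B\,|w|_1\ge\frac{\sigma|w|_1}{2\sqrt k}.$$

Thus $|u_t|\le2\sqrt{\eta k}\,\|\widehat g_t\|$. By (6),

$$P_{t+1}+a_t|u_t|\le P_t+a_t\|\widehat g_t\|\big(6\sqrt{\eta k}-\|\widehat g_t\|\big)\le P_t+9\eta k\,a_t.\tag{19}$$

If $P_t\ge9\sqrt k$, then (1) and $P_t\le\sigma^2$ give $\|\widehat g_t\|\ge P_t\sqrt{\eta/2}\ge6\sqrt{\eta k}$. In this case $P_{t+1}\le P_t$. Otherwise, $P_{t+1}\le9\sqrt k+9\eta k\le B$. This closes the induction, and summing (19) proves the lemma. ∎

### B.5 Gaussian Instances for All Four Classes

**Linear and element-wise filters.** Take $d=2$, $e=(1,1)/\sqrt2$ and $e'=(1,-1)/\sqrt2$. Let $\xi,z_1,z_2,\dots$ be independent standard Gaussians, and set $\zeta_t=\sigma z_te'$. The bound (8) applies to the linear filter.

In the linear run, every gradient, input and estimate has the form $b\xi e+Ye'$. Here $b$ is deterministic and $Y$ is a deterministic linear combination of the $z_s$. Any two such vectors satisfy

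$$\mathbb E[x_iy_i]=\tfrac12\langle x,y\rangle,\qquad i=1,2.$$

By (1), coordinate $i$ of $\nabla_t-\widehat g_t$ is uncorrelated with coordinate $i$ of every input. These variables are centered and jointly Gaussian, so the residual coordinate is independent of those input coordinates.

The linear estimate is therefore the coordinate-wise conditional expectation. By induction, the element-wise and linear runs coincide.

**Pathwise and unrestricted filters.** Take $\xi=1$, let $e$ be uniform on the unit sphere of $\mathbb R^d$, and let $\zeta_t\sim\mathcal N(0,\sigma^2I/d)$ be independent. Keep all other parameters fixed and let $d\to\infty$.

As a reference, run the linear filter with the noise

$$\zeta_t^{\rm ref}=\sqrt{d/(d-1)}\,(I-ee^\top)\zeta_t.$$

Sections B.1–B.4 apply to this run, and $\|\zeta_t-\zeta_t^{\rm ref}\|\to0$.

The vectors $e,\zeta_1^{\rm ref}/\sigma,\zeta_2^{\rm ref}/\sigma,\dots$ are orthonormal in $L^2$, and $H$ multiplies them by $\lambda,L,L,\dots$. Each reference vector is thus a combination of them with deterministic coefficients independent of $d$. By the law of large numbers, Euclidean inner products of reference vectors converge in $L^1$ to their expectations.

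The expected Gram matrix of the reference inputs is nonsingular. For a buffer, each input contains noise absent from the earlier inputs. For the other designs, the first input is nonzero and $g_t$ contains fresh noise.

We prove by induction that $\|\widehat g_t-\widehat g_t^{\rm ref}\|\to0$. Assume this at all earlier times. Then $\nabla_t$ and all inputs differ from their reference versions by $o(1)$ in $L^2$. Their Euclidean inner products therefore have the same limits in $L^1$.

Let $N_t$ be the Euclidean projection of $\nabla_t$ onto the span of the actual inputs. Let $h_t$ be the combination of these inputs with the reference Wiener weights, so that $\|h_t-\widehat g_t^{\rm ref}\|\to0$.

By continuity of matrix inversion, the coefficients of $N_t$ converge in probability to the reference weights. Hence $|N_t-h_t|\to0$ in probability. Moreover,

$$|N_t-h_t|^2\le2|\nabla_t|^2+2|h_t|^2.$$

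The right side converges in $L^1$, so it is uniformly integrable. It follows that $\|N_t-h_t\|\to0$. This completes the induction step for the pathwise filter, whose estimate is $N_t$.

For the unrestricted filter, the joint law of the run is invariant under orthogonal transformations. This follows inductively, because under an invariant law the map $V_t\mapsto\mathbb E[\nabla_t\mid V_t]$ has an equivariant version, obtained by averaging over the orthogonal group.

Reflection in the span of the inputs fixes the inputs, so it also fixes $\widehat g_t$. Thus $\widehat g_t$ lies in that span. Projecting $\widehat g_t=\mathbb E[\nabla_t\mid V_t]$ onto the span gives $\widehat g_t=\mathbb E[N_t\mid V_t]$. Since $h_t$ is a function of $V_t$,

$$\|\widehat g_t-h_t\|\le\|N_t-h_t\|\to0.$$

This completes the induction for both classes.

Consequently, $\max_{t\le T+1}|\theta_t-\theta_t^{\rm ref}|\to0$ in $L^2$. Every reference iterate satisfies $e\cdot(\theta_t^{\rm ref}-\theta^*)\ge D/2$. Uniformly over convex combinations, the expected error is therefore at least

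$$\tfrac\lambda2\big(D/2-o(1)\big)^2=\mathcal E/96-o(1).$$

For large $d$ this exceeds $\mathcal E/100$, which proves Theorem 3.5. ∎

## Appendix C. Upper Bound Analysis (Theorem 4.1 and Corollary 4.2)

**Proof of Theorem 4.1(a).** Convexity and A1 give $P_t\ge\delta_t^2/D^2$. By Lemma 3.4,

$$\delta_t-\delta_{t+1}\ge\frac{\alpha_t}4\min\left\{\frac{\delta_t^2}{D^2},\ \frac{\delta_t^4}{\sigma^2D^4}\right\}.$$

We may assume $\delta_{T+1}>0$. When the first term attains the minimum, $\delta_t^{-1}$ increases by at least $\alpha_t/(4D^2)$. When the second does, $\delta_t^{-3}$ increases by at least $3\alpha_t/(4\sigma^2D^4)$. Both quantities are nondecreasing.

One of the two cases accounts for total step size at least $A/2$. Hence either $\delta_{T+1}\le8D^2/A$ or $\delta_{T+1}^3\le8\sigma^2D^4/(3A)$. ∎

**Proof of Theorem 4.1(b).** Put $n_t=g_t-\widehat g_t=\Pi_t\zeta_t$, so $\|n_t\|\le\sigma$. By (1) and A2, $n_t$ is orthogonal to every $\mathcal F_{t-1}$-measurable element of $\mathcal H_t$.

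Divide time into blocks of length at most $k$, at the times when the buffer is emptied. Consider a block starting at $\tau$. Within it the spaces $\mathcal H_t$ increase. Thus $n_t$ is orthogonal to $\theta_t-\theta_\tau$ and to all earlier $n_s$ in the block. For blocks of length one, these statements hold trivially for every design.

The sum of the $n_t$ over a block therefore has norm at most $\sigma\sqrt k$. By convexity,

$$\delta_t\le\langle g_t,\theta_t-\theta^*\rangle=\langle\widehat g_t,\theta_t-\theta^*\rangle+\langle n_t,\theta_\tau-\theta^*\rangle.$$

The update rule gives

$$\langle\widehat g_t,\theta_t-\theta^*\rangle=\frac L2\big(\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2\big)+\frac{\|\widehat g_t\|^2}{2L}.$$

There are at most $2T/k$ blocks. Summing and using A1 and (2), we obtain

$$\sum_{t\le T}\delta_t\le\frac{LD^2}2+\delta_1-\delta_{T+1}+\frac{2\sigma DT}{\sqrt k}.$$

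Since $\delta_t$ is nonincreasing, $T\delta_{T+1}\le\sum_{t=2}^{T+1}\delta_t$, and the claim follows. ∎

**Proof of Corollary 4.2.** Take $\alpha_t=1/L$ and, for buffers, the eviction rule of Theorem 4.1(b). Both parts of that theorem, together with $\delta_{T+1}\le\delta_1\le LD^2/2$, give

$$\delta_{T+1}\le8LD^2/T+2\mathcal E_k.$$

For momentum the same bound holds with $k=1$.

Theorem 3.5 gives the lower bound $\mathcal E_k/100$. For the remaining term, take $f(\theta)=L\theta^2/(4T)$ with $\theta_1=D$ and no noise. Every ideal filter returns the true gradient. Thus $D/2\le\theta_t\le D$ for $t\le T+1$, and $\delta_{T+1}\ge LD^2/(16T)$. ∎

## Appendix D. Regret Analysis (Theorem 4.3)

We apply Theorem 3.5 with $\sigma=G/2$ and a suitable $L$. Its bound holds for each iterate, so $R(T)\ge T\mathcal E/100$. On its instance, (3) gives

$$P_t\le2L\delta_t\le L\lambda D^2=L\mathcal E/12.$$

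Hence $\|g_t\|\le G$ whenever $L\mathcal E\le G^2$.

**(a)** Take $L=G/D$. Then $\alpha_t\le1/L$ and $L\mathcal E_k\le L^2D^2=G^2$. Also,

$$\mathcal E_k\ge\tfrac12GD\min\{k^{-1/2},T^{-1/3}\}.$$

**(b)** Take $L=GT^{1/4}/D$. If $\alpha\le1/L$, Theorem 3.5 applies, and

$$\tfrac12GD\min\{k^{-1/2},T^{-1/4}\}\le\mathcal E_k\le GDT^{-1/4}=G^2/L.$$

If $\alpha>1/L$, use the noiseless instance $f(\theta)=\theta^2/\alpha$ with $\theta_1=\alpha G/2\le D/2$. The iterates alternate between $\pm\theta_1$, and $|g_t|=G$. Therefore

$$R(T)=T\alpha G^2/4\ge GD\,T^{3/4}/4.$$

**(c)** Take $L=G/D$, so again $L\mathcal E\le G^2$. Since $A\le2D\sqrt T/G$,

$$\mathcal E\ge\tfrac12GD\min\{k^{-3/4},\ k^{-1/3}T^{-1/6}\}\ge\tfrac12GD\,k^{-3/4}T^{-1/6}.$$

Substituting $k=2/(1-\beta_1)$ completes the proof. ∎
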